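# Collapsed informed proposals and near-linear mixing for two-file Bayesian record linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian record linkage relies on Markov chain Monte Carlo (MCMC) over matchings, but existing convergence bounds scale poorly with the size of the files. We propose a sampler that sums out the pairs of records with large weight and updates the others through informed birth and death moves. Its spectral gap has a lower bound that does not depend on the weights summed out.

We apply this to files generated by $N$ independent entities, with fixed hyperparameters. We assume that the expected total weight of the false pairs at each entity is bounded. Under a standard Poisson prior, this holds for *every* correctly specified likelihood, provided that the probability of duplication stays away from one. With high probability, an $\varepsilon$-accurate posterior draw then costs $O(N\log^6(N/\varepsilon))$ operations, after preprocessing linear in $N$ and in the number of non-negligible pairs. For the hit-miss likelihood with a fixed number of fields, the same bound covers the preprocessing. In contrast, on a correctly specified example, every pointwise informed proposal based on the usual moves has relaxation time at least of order $N^2/\log^2N$.

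## 1 Introduction

Record linkage is the task of deciding which records in two files describe the same entity. In Bayesian formulations (e.g. Sadinle, 2017; Zanella, 2020) the unknown is a matching $M$, that is, a collection of disjoint pairs from the set $V$ of records. We consider posterior distributions which, given the hyperparameters, have the form
$$\Pi(M)\;\propto\;\prod_{e\in M}w_e ,\tag{1}$$
where $w_e\ge0$ is a prior factor times a likelihood ratio.

With $N$ entities there are of order $N^2$ pairs, and their weights are very uneven. A typical false pair has weight $O(1/N)$, while the weight of a true pair can grow like any power of $N$. Practitioners often make the problem tractable by blocking, which excludes most pairs in advance and thereby changes the posterior. We ask whether (1) itself can be sampled at a cost proportional to $N$, up to logarithms, whatever the likelihood.

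### 1.1 Informed proposals for matchings

Zanella (2020) studied Metropolis-Hastings algorithms with *pointwise informed* proposals
$$Q_g(M,M')\;\propto\; g\!\left(\frac{\Pi(M')}{\Pi(M)}\right)K(M,M'),\tag{2}$$
where $K$ is a symmetric base kernel. Under a regularity condition, he showed that *locally-balanced* choices, with $g(t)=t\,g(1/t)$, are asymptotically optimal within this class. He also reported large gains on record linkage problems.

Those results compare proposals for a fixed set of moves, and they do not bound the number of iterations needed for (1). We show that, with the moves used there, no choice of $g$ gives a near-linear bound for all likelihoods. Such a bound does hold if informed moves are applied to a suitable marginal of $\Pi$.

### 1.2 Known bounds for sampling matchings

The distribution (1) is also known as the monomer-dimer model. Jerrum and Sinclair (1989) proved a mixing bound that is polynomial in $|V|$ and in the largest weight. The dependence on the graph was improved by Chen et al. (2025), by Chen, Chen and Zhang (2026), and by Miao and Yin (2026). The last of these obtains mixing time $O(m\log^2|V|)$ on graphs with $m$ edges of a common weight, with a constant depending on that weight. In record linkage $m$ can be quadratic and the weights are unbounded, so these results do not answer our question. Jerrum, Sinclair and Vigoda (2004) allow arbitrary weights on bipartite graphs, at a polynomial cost of high degree.

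On the statistical side, Fan, Wee and Yang (2026) prove local approximations of posterior marginals in a one-dimensional geometric model. Lin, Smith and Zhao (2026) study perturbations of single-edge Gibbs samplers for (1). The closest algorithmic idea is the post-hoc blocking of McVeigh, Spahn and Murray (2019), which thresholds the weights and confines MCMC to the resulting connected components. We use the same kind of components in the opposite way: we sum over them exactly and run MCMC on the remaining pairs. To our knowledge, this gives the first near-linear guarantee that is uniform over likelihoods.

### 1.3 Paper structure

Section 2 defines the sampler. Section 3 gives a deterministic convergence bound for arbitrary weights. Section 4 contains the main result on record linkage, and Section 5 gives the lower bound for (2). Section 6 discusses limitations. Proofs are in Appendix A.

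## 2 Collapsed informed proposals

### 2.1 Heuristics: light pairs versus heavy pairs

Local samplers for (1) face two obstacles. The first is that almost all pairs have tiny weight, so blind proposals are wasted. Proposing a pair with probability proportional to its weight addresses this.

The second is that heavy pairs create barriers. If two entities look alike, there are two plausible ways of linking their four records, and the states in between are very unlikely. However, a likelihood ratio has mean one on independent records. By Markov's inequality, heavy *false* pairs are therefore rare under any likelihood. The heavy pairs then form small connected components, which can be summed out.

### 2.2 Definition of the sampler

Let $n=|V|$. We do not need $V$ to be split into two files. Divide the pairs of positive weight, in any way, into a set $\mathcal L$ of *light* pairs and a set of *heavy* pairs. We assume $\mathcal L\neq\emptyset$, since otherwise no chain is needed. Put
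$$a=\sum_{e\in\mathcal L}w_e,\qquad d=\max\Big\{1,\ \max_{v\in V}\sum_{e\in\mathcal L:\,v\in e}w_e\Big\}.$$

For $U\subseteq V$, let $H(U)$ be the total weight of the matchings of heavy pairs inside $U$, counting the empty matching with weight one. For a matching $S$, let $U_S$ be the set of records not covered by $S$. If $M\sim\Pi$, then $S=M\cap\mathcal L$ has distribution
$$\pi(S)\;\propto\;H(U_S)\prod_{e\in S}w_e .$$

**Definition 1** (Collapsed informed sampler). Fix $R\ge 2a+n$. The kernel $P$ has transition probabilities
$$P(S,S+e)=\frac{w_e}{R}\,\frac{H(U_S\setminus e)}{H(U_S)}\quad(e\in\mathcal L,\ e\subseteq U_S),\qquad P(S,S-e)=\frac1R\quad(e\in S),$$
and otherwise stays at $S$. The final state $S$ is completed by drawing a heavy matching inside $U_S$, with probability proportional to its weight.

Thus a light pair is proposed in proportion to its weight, and is accepted with the probability that the heavy pairs leave both its records free. Since $\pi(S)P(S,S+e)=\pi(S+e)/R$, the kernel is $\pi$-reversible. It stays put with probability at least $1/2$. The completion step maps $\pi$ to $\Pi$ and does not increase total variation distance.

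The construction combines collapsing (Liu, 1994) with birth and death moves (Geyer and Møller, 1994).

## 3 Convergence for arbitrary heavy weights

Write $\mathrm{Gap}(P)$ for the spectral gap of $P$, and call its inverse the relaxation time. Let $D=\max_v\sum_{e\ni v}w_e$, where the sum includes heavy pairs, and let $w_{\min}=\min\{1,\min_{e\in\mathcal L}w_e\}$. Define
$$\Lambda=4\cdot10^4\,d^4,\qquad B=2+\log\frac{(1+D)^2}{w_{\min}} .$$

**Theorem 1.** *For all weights and every choice of $\mathcal L$:*

*(a) $\mathrm{Gap}(P)\ge 1/(\Lambda R)$.*

*(b) For every initial state $S$ and $\varepsilon\in(0,1)$, we have $\|P^t(S,\cdot)-\pi\|_{TV}\le\varepsilon$ whenever $t\ge\Lambda BR\log(BR/\varepsilon^2)$.*

Part (a) involves neither the size of the heavy weights nor the graph they form. Exact summation therefore removes every barrier created by heavy pairs, including those along alternating paths that cross many heavy components.

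The proof uses the path encoding of Jerrum and Sinclair (1989), together with the component-swapping coupling and additive entropy decomposition of Chen et al. (2025). Two further ingredients remove the heavy weights. First, alternating paths are cut only at light pairs, so the encoding never pays for a heavy one. Second, we weight each cut by the number of light pairs that the complementary matching has on the path. This replaces the usual factor given by the path length, which we cannot control.

Theorem 1 also applies to locally-balanced proposals on the collapsed space. Let $P_g$ be the Metropolis-Hastings kernel for $\pi$ with $g(t)=t/(1+t)$ and a base kernel that toggles one light pair. The sum $Z_g(S)$ of the terms $g(\pi(S')/\pi(S))$ over the neighbours $S'$ of $S$ is at most $a+n/2\le R/2$. Hence, for neighbouring states,
$$P_g(S,S')=\frac{g(\pi(S')/\pi(S))}{\max\{Z_g(S),Z_g(S')\}}\ \ge\ \frac{2}{1+d}\,P(S,S'),$$
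and so $\mathrm{Gap}(P_g)\ge1/(d\Lambda R)$. We work with $P$ because its steps are cheaper.

## 4 Application to Bayesian record linkage

### 4.1 Large-file regime

Let $\zeta_1,\dots,\zeta_N$ be independent entities, with $N\ge2$. Entity $k$ determines a set $V_k$ of one or two records, and $V$ is the disjoint union of these sets.

For $u\in V_k$ and $v\in V_l$ with $k\ne l$, let $\bar w_{uv}=\bar w_{vu}\ge0$ be a function of $(\zeta_k,\zeta_l)$. Put $Y_{kl}=\sum_{u\in V_k,v\in V_l}\bar w_{uv}$. We assume that, for a known $\kappa\ge1$,
$$\sum_{l\ne k}\mathbb E[\,Y_{kl}\mid\zeta_k\,]\le\kappa\quad\text{almost surely, for every }k.\tag{A}$$
We call weights $w$ *admissible* if $w_{uv}\le\bar w_{uv}$ whenever $u$ and $v$ come from different entities. Admissible weights may depend on all the data, and the weights of true pairs are unrestricted. The algorithm does not know the sets $V_k$.

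**Example 1** (Arbitrary likelihood). Take the prior of Zanella (2020), with $N\sim\mathrm{Poisson}(\lambda)$. Each entity appears in both files with probability $p<1$, and otherwise in one file chosen by a fair coin. A record in file $i$ has law $F_i$. The two records of a duplicated entity have joint law $L(x,y)F_1(dx)F_2(dy)$, with marginals $F_1$ and $F_2$. The feature spaces and the density $L$ are arbitrary and may depend on $\lambda$.

The posterior is (1), with weight zero within a file and
$$w_{uv}=c\,L(x_u,y_v),\qquad c=\frac{4p}{\lambda(1-p)^2},$$
across files. Take $\bar w=w$. Since $L$ integrates to one in each argument, the left side of (A), given $N$, is at most $2Nc$. For $N\le2\lambda$ we may therefore take $\kappa=16/(1-p)^2$. This calculation uses only the marginals $F_1$ and $F_2$, so it remains valid if the dependence between duplicates is misspecified.

**Example 2** (Hit-miss likelihood). Records have $\ell$ independent categorical fields with frequencies $\theta_s$ and distortion probability $\beta\in[0,1]$. Across files, the weights of Example 1 become
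$$w_{uv}=c\prod_{s=1}^{\ell}\Big(\beta(2-\beta)+\frac{(1-\beta)^2}{\theta_s(x_{us})}\,\mathbb 1\{x_{us}=y_{vs}\}\Big).\tag{3}$$
This is the likelihood used by Zanella (2020). If the frequencies are replaced by estimates that are at least half the true values, the weights remain admissible after multiplying $\bar w$ and $\kappa$ by $2^\ell$.

**Example 3** (Comparison vectors). In the model of Fellegi and Sunter (1969), false pairs across files have independent comparison vectors $\gamma_{uv}$ with law $q_0$, and true pairs have law $q_1$. Take $w_{uv}=c\,q_1(\gamma_{uv})/q_0(\gamma_{uv})$. We can generate each $\gamma_{uv}$ from the sum modulo one of two uniform variables, one carried by each entity. Then (A) holds with $\kappa=\max\{1,2Nc\}$.

### 4.2 Near-linear complexity

We set $W=2^{10}\kappa$ and call a pair light if $0<w_e\le W$. We count real arithmetic operations, operations on words of $O(\log N)$ bits, and uniform random draws at unit cost.

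**Theorem 2.** *Assume (A). There is an event of probability at least $1-5/N$ on which the following hold for all admissible weights and all $\varepsilon\in(0,1/2]$. Here $C$ is a universal constant.*

*(a) With $R=2a+n$, the relaxation time of $P$ is at most $C\kappa^5N\log^4N$.*

*(b) Suppose that the $m$ pairs with $w_e\ge\varepsilon/(2n^2)$ are given with their weights. After $C(m+N)$ operations of preprocessing, each independent draw within total variation distance $\varepsilon$ of $\Pi$ costs at most*
$$C\,\kappa^5\,N\log^6(\kappa N/\varepsilon)\tag{4}$$
*operations.*

*(c) If the weights have the form (3), no list of pairs is needed. Starting from the raw records, the preprocessing and one draw cost at most (4), with $C$ depending only on $\ell$.*

In Example 1, Chebyshev's inequality gives $N\in[\lambda/2,2\lambda]$ with probability at least $1-4/\lambda$. Conditioning on $N$ yields the following.

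**Corollary 1.** *In Example 1, for every likelihood $L$ and every $p<1$, the conclusions of Theorem 2 hold with $\kappa=16/(1-p)^2$, with probability at least $1-14/\lambda$.*

No separation or signal strength is assumed. The true matching may be obvious, partly recoverable or completely hidden. For bounded $\kappa$, the cost (4) is within logarithmic factors of the cost of writing down a partner for each record.

### 4.3 Unknown hyperparameters

Theorem 2 holds simultaneously for all admissible weights. It therefore covers each update of $M$ in a Gibbs sampler whose hyperparameters keep the weights admissible. It does not bound the number of such updates.

When only $(\lambda,p)$ is unknown in Example 1, one can use path sampling (Gelman and Meng, 1998) instead. The joint posterior of $s=\log c$ and $M$ is proportional to $\psi(s)e^{s|M|}\prod_{uv\in M}L(x_u,y_v)$, where $\psi$ depends only on the prior and the file sizes. Write $\Pi_s$ for the conditional law of $M$.

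**Proposition 1.** *Suppose that an interval $I$ with posterior probability at least $1-\varepsilon$ for $s$ is given, and let $J=\lceil n|I|^2/\varepsilon^2\rceil$. A draw within distance $5\varepsilon$ of the joint posterior of $(s,M)$ can be obtained from one draw from an explicit density on $I$ and $J+1$ draws from distributions $\Pi_s$ with $s\in I$, each accurate to $\varepsilon/(J+1)$.*

If $|I|=O(N^{-1/2})$ and the weights are admissible throughout $I$, then at fixed $\varepsilon$ a bounded number of calls to Theorem 2 suffices.

## 5 Comparison with pointwise informed proposals

The base kernel of Zanella (2020) picks a couple $(u,v)$ of records, one from each file, uniformly at random. If $uv\in M$, it deletes this pair. Otherwise it links $u$ to $v$ and releases their former partners, linking these to each other if both exist.

**Proposition 2.** *Consider Example 2 with $p=1/2$, $\ell=1$ and $\beta=0$. Let one category have frequency $1/2$, and let $\lceil\lambda^2/\log\lambda\rceil$ further categories share the remaining mass equally. With probability tending to one as $\lambda\to\infty$, every Metropolis-Hastings kernel with proposal (2) and this base kernel has spectral gap at most $C\log^2\lambda/\lambda^2$. The constant $C$ does not depend on $g$.*

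The bound covers random walk, globally-balanced and locally-balanced proposals alike. The common category supplies about $\lambda^2$ moves that leave $\Pi$ unchanged. A pointwise rule cannot distinguish these from the few moves that resolve an ambiguity in a rare category. On the same data, Corollary 1 gives the collapsed sampler a relaxation time of $O(\lambda\log^4\lambda)$.

## 6 Discussion and future work

For correctly specified two-file linkage under the prior of Example 1, with $p$ bounded away from one, no likelihood makes sampling hard once the non-negligible pairs are available. The only statistical inputs are independence of the entities and a first-moment bound on false pairs.

The constants and logarithmic powers are not optimized, and we report no simulations. In practice a threshold much smaller than $2^{10}\kappa$ is natural, and Theorem 1 applies to any threshold. For likelihoods without structure such as (3), listing the non-negligible pairs may still require $N^2$ evaluations.

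Three questions remain open. The first is to bound the mixing of the hyperparameters without assuming a localizing interval. The second is the limit $p\to1$, where our bound deteriorates polynomially in $1/(1-p)$. The third is linkage of three or more files, where alternating paths are not available. The statistical physics analysis of Adomaityte et al. (2022) suggests that a result uniform over likelihoods may fail there.

## References

Adomaityte, U., Toshniwal, A., Sicuro, G. and Zdeborová, L. (2022). Planted matching problems on random hypergraphs. arXiv:2209.03423.

Chen, X., Chen, Z. and Zhang, X. (2026). Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2025). Faster mixing of the Jerrum-Sinclair chain. arXiv:2504.02740.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 695–750.

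Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8, 103–105.

Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.

Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. *J. Amer. Statist. Assoc.* 64, 1183–1210.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13, 163–185.

Geyer, C. J. and Møller, J. (1994). Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.* 21, 359–373.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18, 1149–1178.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 671–697.

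Lin, N., Smith, A. and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Liu, J. S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *J. Amer. Statist. Assoc.* 89, 958–966.

McVeigh, B. S., Spahn, B. T. and Murray, J. S. (2019). Scaling Bayesian probabilistic record linkage with post-hoc blocking. arXiv:1905.05337.

Miao, T. and Yin, Y. (2026). Sampling matchings in near-linear time. arXiv:2609.21936.

Sadinle, M. (2017). Bayesian estimation of bipartite matchings for record linkage. *J. Amer. Statist. Assoc.* 112, 600–612.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115, 852–865. arXiv:1711.07424.

## Appendix A: Additional calculations and proofs

### A.1 Three lemmas on alternating paths

Let $Z(U)$ be the total weight of all matchings inside $U$. For $v\in U$,
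$$Z(U)=Z(U-v)+\sum_{u\in U-v}w_{uv}Z(U-u-v),$$
and consequently
$$Z(U-v)\le Z(U)\le\Big(1+\sum_uw_{uv}\Big)Z(U-v).\tag{5}$$
The same holds for $H$. For $e=uv$, applying (5) twice with $e$ removed gives
$$\frac{w_e}{(1+D_e)^2}\le\frac{\Pi(e\in M)}{\Pi(e\notin M)}\le w_e,\tag{6}$$
where $D_e$ is any upper bound on the total weight of the other pairs at $u$, and also at $v$.

We extend a function $f$ of light matchings by $f(M)=f(M\cap\mathcal L)$. Put $\nabla_ef(M)=f(M)-f(M\setminus\{e\})$, which vanishes unless $e\in M\cap\mathcal L$. Define
$$\mathcal E(f)=\mathbb E_\Pi\sum_{e\in\mathcal L}(\nabla_ef(M))^2 .$$
The Dirichlet form of $P$ is $\langle f,(\mathrm{Id}-P)f\rangle_\pi=\mathcal E(f)/R$.

The symmetric difference $M\triangle M'$ of two matchings is a vertex-disjoint union of alternating paths and cycles. For a record or pair $x$, let $C_x$ be the set of pairs in the component containing $x$, with $C_x=\emptyset$ if there is none. The swap
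$$T_x(M,M')=(M\triangle C_x,\ M'\triangle C_x)$$
is an involution that preserves both $M\triangle M'$ and $\Pi(M)\Pi(M')$. In expectations, $M$ and $M'$ are independent with law $\Pi$.

**Lemma 1.** *Fix a matching $\sigma$ and $e\in\sigma$. Let $\eta\sim\Pi$, and take components in $\sigma\triangle\eta$. Let $\partial$ be the set of endpoints of $C_e$, which is empty if $C_e$ is empty or a cycle. With $\nu(F)=|F\cap\eta\cap\mathcal L|$,*
$$\mathbb E\sum_{y\in\partial}\ \sum_{z:\,yz\in\mathcal L}w_{yz}\big(1+\nu(C_e\cup C_z)\big)^2\le256\,d^3 .$$

*Proof.* We reveal $\eta$ through queries. A query at $v$ returns the pair of $\eta$ containing $v$, or the answer "unmatched". Call a record unsettled if it has been neither queried nor returned as a partner. Given the past answers, the restriction of $\eta$ to the unsettled set $U$ has law (1) on $U$.

A query at $v\in U$ therefore returns "unmatched" with probability $q=Z(U-v)/Z(U)$. By (5), it returns a light pair with probability at most $dq$. Let $\nu'$ and $\nu_0$ count the light answers and the "unmatched" answers so far, and put $b=1+1/(2d)$. Since $dq(b-1)-q/2=0$, the process $b^{\nu'}2^{-\nu_0}$ is a supermartingale.

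We can reveal a component of the graph $\sigma\cup\eta$ by querying its known unsettled records until none is left. Such a component contains at most two records that are unmatched in $\eta$.

First reveal the component of $e$, which determines $\partial$. Next select a couple $(y,z)$, with $y\in\partial$ and $yz\in\mathcal L$, with probability $w_{yz}/(2d)$, and stop with the remaining probability. Finally reveal the component of $z$.

At the end $\nu_0\le4$, so $\mathbb E\,b^{\nu'}\le16$. Whenever a couple is selected, $\nu(C_e\cup C_z)\le\nu'$. The binomial theorem gives $(1+k)^2\le8d^2b^k$ for integers $k\ge0$. The quantity in the statement is thus at most $2d\,\mathbb E(1+\nu')^2\le 2d\cdot8d^2\cdot16$. ∎

**Lemma 2.** *For $x\in V$, let $\varphi_x(M,M')=|f(M)-f(M\triangle C_x)|$ if $x$ is unmatched in $M$, and let $\varphi_x=0$ otherwise. Then*
$$\sum_{x\in V}\mathbb E\,\varphi_x^2\le12300\,d^3\,\mathcal E(f).$$

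*Proof.* *Step 1: cutting at light pairs.* Fix $(M,M',x)$ with $\varphi_x\neq0$. Then $C_x$ is a path that starts at $x$ with a pair of $M'$. Let $e_1,\dots,e_r$ be its light pairs in order, where $r\ge1$. Let $F_i$ be the part of the path preceding $e_i$, and define
$$\sigma_i=(M\triangle F_i)\setminus\{e_i\},\qquad\eta_i=(M'\triangle F_i)\setminus\{e_i\}.$$
Once $e_i$ is deleted, $F_i$ is empty or a whole component of the symmetric difference. Hence $\sigma_i$ and $\eta_i$ are matchings, and
$$\Pi(M)\Pi(M')=w_{e_i}\,\Pi(\sigma_i)\Pi(\eta_i).\tag{7}$$

Off the path, $\sigma_i$ agrees with $M$. Its light pairs on the path are the $e_j\in M'$ with $j<i$ and the $e_j\in M$ with $j>i$. Thus $\sigma_i\setminus\{e_{i+1}\}$ and $\sigma_{i+1}\setminus\{e_i\}$ have the same light pairs. So do $M\setminus\{e_1\}$ and $\sigma_1$, and so do $(M\triangle C_x)\setminus\{e_r\}$ and $\sigma_r$. Telescoping gives
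$$\varphi_x\le|\nabla_{e_1}f(M)|+|\nabla_{e_r}f(M\triangle C_x)|+\sum_{|i-j|=1}|\nabla_{e_j}f(\sigma_i)|,\tag{8}$$
with $i,j\in\{1,\dots,r\}$.

Each pair lies in at most one component, and a component has at most two endpoints. Hence the square of the first term, summed over $x$ and averaged, is at most $2\mathcal E(f)$. The same holds for the second term after the change of variables $T_x$.

*Step 2: weighting the cuts.* Let $k_i$ be the number of light pairs of $\eta_i$ on the path, so that
$$k_i=\#\{j<i:e_j\in M\}+\#\{j>i:e_j\in M'\}.$$
Suppose $i<i'$ and $k_i,k_{i'}\le k$. Among the $e_j$ with $i<j<i'$, at most $k$ lie in $M$ and at most $k$ lie in $M'$. Hence at most $2k+2$ indices satisfy $k_i\le k$.

It follows that the $s$-th smallest of the numbers $1+k_i$ is at least $\lceil s/2\rceil$, and so $\sum_i(1+k_i)^{-2}\le4$. By Cauchy-Schwarz, the square of the last term in (8) is at most
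$$8\sum_{|i-j|=1}(1+k_i)^2\big(\nabla_{e_j}f(\sigma_i)\big)^2.\tag{9}$$

*Step 3: encoding.* Orient $e_i=(y,z)$ away from $x$. The triple $(\sigma_i,\eta_i,(y,z))$ determines $(M,M',x,i)$, as follows. The set $F_i$ is the component $C_y$ of $\sigma_i\triangle\eta_i$, and $x$ is its other endpoint, with $x=y$ if $F_i$ is empty. We swap $F_i$ back, and return $e_i$ to $M'$ if $|F_i|$ is even and to $M$ if it is odd. The pair $e=e_j$ then determines $j$.

In $\sigma_i\triangle\eta_i$, the two pieces of the path are $C_y$ and $C_z$, and $k_i=\nu(C_y\cup C_z)$. A nonzero term of (9) has $e\in\sigma_i$, with $C_e$ equal to one of these pieces. So $y$ or $z$ is an endpoint of $C_e$.

Using (7), and a factor two for the orientation, the expectation of (9) summed over $x$ is at most
$$16\sum_\sigma\Pi(\sigma)\sum_{e\in\sigma}(\nabla_ef(\sigma))^2\ \mathbb E_\eta\sum_{y\in\partial}\sum_{z:\,yz\in\mathcal L}w_{yz}\big(1+\nu(C_e\cup C_z)\big)^2 .$$
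By Lemma 1 this is at most $4096\,d^3\mathcal E(f)$. Squaring (8) now gives $\sum_x\mathbb E\varphi_x^2\le3(2+2+4096\,d^3)\,\mathcal E(f)$. ∎

**Lemma 3.** *For $e\in\mathcal L$, let $\Gamma_e=\mathbb E\big[\mathbb 1\{e\in M\setminus M'\}\,(f(M)-f(M\triangle C_e))^2\big]$. Then $\sum_{e\in\mathcal L}\Gamma_e\le\Lambda\,\mathcal E(f)$.*

*Proof.* Let $e=uv\in M\setminus M'$ and $M_0=M-e$. Both $u$ and $v$ are unmatched in $M_0$.

If $C_e$ is a cycle, then $C_e-e$ is the component of $u$ in $M_0\triangle M'$. If $C_e$ is a path, then $C_e-e$ is the disjoint union of the components of $u$ and $v$, and $v$ remains unmatched after the first of these is swapped. In both cases
$$|f(M)-f(M\triangle C_e)|\le|\nabla_ef(M)|+\varphi_u(M_0,M')+\varphi_v\big(T_u(M_0,M')\big).$$
The map $M\mapsto M_0$ is injective with $\Pi(M)=w_e\Pi(M_0)$, and $T_u$ preserves $\Pi\otimes\Pi$. Therefore
$$\Gamma_e\le3\,\mathbb E(\nabla_ef)^2+3w_e\big(\mathbb E\varphi_u^2+\mathbb E\varphi_v^2\big).$$
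Summing over $e$ gives at most $3\mathcal E(f)+3d\sum_x\mathbb E\varphi_x^2$. Lemma 2 concludes the proof. ∎

### A.2 Proof of Theorem 1

*Part (a).* Condition on $M\cup M'$ and $M\cap M'$. Each component of $M\triangle M'$ can be divided between the two matchings in two ways, and all choices are equally likely. We may thus write $M=M(\xi)$ and $M'=M(-\xi)$, where $\xi$ is a vector of independent uniform signs.

Let $\xi^i$ denote $\xi$ with sign $i$ reversed. For any function $F$ of $\xi$, the Fourier-Walsh expansion gives the inequality of Enflo (1969):
$$\mathbb E(F(\xi)-F(-\xi))^2=4\sum_{|J|\text{ odd}}\hat F(J)^2\le4\sum_J|J|\hat F(J)^2=\sum_i\mathbb E(F(\xi)-F(\xi^i))^2 .$$
Averaging over the conditioning, we find that every function $f$ of matchings satisfies
$$2\,\mathrm{Var}_\Pi(f)\le\mathbb E\sum_{C}\big(f(M)-f(M\triangle C)\big)^2,\tag{10}$$
where $C$ runs over the components of $M\triangle M'$.

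If $f$ depends only on light pairs, then only components containing a light pair contribute. The swap $T_e$ exchanges the events $e\in M\setminus M'$ and $e\in M'\setminus M$. So the right side of (10) is at most $2\sum_e\Gamma_e$. Lemma 3 gives $\mathrm{Var}_\pi(f)\le\Lambda\mathcal E(f)$, which is (a).

*Part (b).* Write $\Phi(t)=t\log t$ and $\mathrm{Ent}(h)=\mathbb E\Phi(h)-\Phi(\mathbb Eh)$. We first prove
$$\mathrm{Ent}(f^2)\le\Lambda B\,\mathcal E(f).\tag{11}$$

We use the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996, Theorem A.2). If $h$ takes values $h_0,h_1\ge0$ with probabilities $q_0,q_1$, then
$$\mathrm{Ent}(h)\le\frac{\log(q_0/q_1)}{q_0-q_1}\;q_0q_1\big(\sqrt{h_1}-\sqrt{h_0}\big)^2,$$
where the fraction is read as $2$ if $q_0=q_1$. With $\rho=\max\{q_0/q_1,q_1/q_0\}$, the fraction equals $\log\rho+2\log\rho/(\rho-1)$, which is at most $\log\rho+2$.

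Apply this to $h=\mathbb E[f^2\mid X_e]$, where $X_e=\mathbb 1\{e\in M\}$ and $e\in\mathcal L$. By (6), the fraction is at most $B$. The event $e\in M\setminus M'$ has probability $q_0q_1$. Given this event, $M$ has law $\Pi(\cdot\mid X_e=1)$, and $M\triangle C_e$ has law $\Pi(\cdot\mid X_e=0)$ because $T_e$ preserves $\Pi\otimes\Pi$. The triangle inequality in $L^2$ then gives $q_0q_1(\sqrt{h_1}-\sqrt{h_0})^2\le\Gamma_e$. By Lemma 3,
$$\sum_{e\in\mathcal L}\mathrm{Ent}\big(\mathbb E[f^2\mid X_e]\big)\le\Lambda B\,\mathcal E(f).\tag{12}$$

Now condition on $X_T=(X_e)_{e\in T}$ for some $T\subseteq\mathcal L$. This deletes the pairs in $T$ and the records covered by those that are present. What remains is again a model of the form (1), with no larger $d$ or $B$. Applying (12) to it and averaging gives
$$\sum_{e\in\mathcal L\setminus T}\mathbb E\,\mathrm{Ent}\big(\mathbb E[f^2\mid X_{T+e}]\ \big|\ X_T\big)\le\Lambda B\sum_{e\in\mathcal L\setminus T}\mathbb E(\nabla_ef)^2 .$$

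Order the $r=|\mathcal L|$ light pairs uniformly at random, and let $T_k$ consist of the first $k$. A given pair lies outside $T_k$ with probability $(r-k)/r$. The chain rule for entropy yields
$$\mathrm{Ent}(f^2)=\sum_{k=0}^{r-1}\mathbb E\,\mathrm{Ent}\big(\mathbb E[f^2\mid X_{T_{k+1}}]\ \big|\ X_{T_k}\big)\le\sum_{k=0}^{r-1}\frac{\Lambda B}{r-k}\cdot\frac{r-k}{r}\,\mathcal E(f),$$
which is (11).

It remains to pass to discrete time. Write $P=(\mathrm{Id}+P')/2$, where $P'$ is a $\pi$-reversible Markov kernel. For $s,t\ge0$ not both zero,
$$\frac{\Phi(s)+\Phi(t)}2-\Phi\Big(\frac{s+t}2\Big)\ge\frac{(s-t)^2}{4(s+t)}\ge\frac{(\sqrt s-\sqrt t)^2}{4},$$
where the first step uses $\Phi(1+x)+\Phi(1-x)\ge x^2$.

Let $h$ be a density with respect to $\pi$. We have $Ph(S)=\sum_{S'}P'(S,S')\,(h(S)+h(S'))/2$. Jensen's inequality, the last display and (11) give
$$\mathrm{Ent}(Ph)\le\mathrm{Ent}(h)-\frac{\mathcal E(\sqrt h)}{R}\le\Big(1-\frac1{\Lambda BR}\Big)\mathrm{Ent}(h).$$

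Finally, $\pi(\emptyset)\ge\prod_{e\in\mathcal L}(1+w_e)^{-1}\ge e^{-a}$. By (5), adding a light pair multiplies $\pi$ by at least $e^{-B}$. The initial entropy is therefore $\log(1/\pi(S))\le a+nB/2\le BR$. After $t$ steps it is at most $\varepsilon^2$, and Pinsker's inequality gives (b). ∎

### A.3 Proof of Theorem 2

Put $X_{kl}=\min\{Y_{kl},4W\}$. Let $G$ be the graph on the entities that joins $k$ and $l$ when $Y_{kl}>W$.

**Lemma 4.** *Under (A), the following hold together with probability at least $1-5/N$:*

*(i) $\sum_{l\neq k}X_{kl}\le4W(1+2\log N)$ for every $k$.*

*(ii) $\sum_{k<l}X_{kl}\le NW$.*

*(iii) $\sum_{k<l}Y_{kl}\le\kappa N^2$.*

*(iv) The components $U$ of $G$ satisfy $\sum_U8^{|U|}\le30N$.*

*Proof.* (i) Given $\zeta_k$, the variables $X_{kl}/(4W)$ are independent, lie in $[0,1]$ and have total mean at most $1/2$. Since $e^x\le1+2x$ on $[0,1]$, the exponential of their sum has mean at most $e$. Markov's inequality and a union bound show that (i) fails with probability at most $1/N$.

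(ii) The sum has mean at most $N\kappa/2$. Terms with disjoint indices are independent, and terms sharing only the index $k$ are independent given $\zeta_k$. The variance is therefore at most
$$\sum_{k<l}\mathbb EX_{kl}^2+\sum_k\mathbb E\Big(\sum_{l\ne k}\mathbb E[X_{kl}\mid\zeta_k]\Big)^2\le2NW\kappa+N\kappa^2\le3NW\kappa .$$
By Chebyshev's inequality, (ii) fails with probability at most $12\kappa/(NW)\le1/N$.

(iii) By Markov's inequality, this fails with probability at most $1/(2N)$.

(iv) By (A), $\sum_{l\neq k}\mathbb P(Y_{kl}>W\mid\zeta_k)\le2^{-10}$. Let $c_s$ be the expected number of connected sets of $s$ entities. Each such set is spanned by an injectively labelled rooted plane tree, and there are at most $4^{s-1}$ unlabelled rooted plane trees on $s$ vertices. Summing over the labels one leaf at a time gives
$$c_s\le N\,(4\cdot2^{-10})^{s-1}=N\,2^{-8(s-1)} .$$
Let $s_1=\lfloor\frac14\log_2N\rfloor+1$. A component with more than $s_1$ entities exists with probability at most $c_{s_1+1}\le1/N$.

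Let $F$ be the sum of $8^{|U|}$ over components of size at most $s_1$. Put $b=1/(8N^{3/4})$, so that $b\,8^{s_1}\le1$. Then $e^{bF}\le\prod_U(1+2b\,8^{|U|})$, where the product is over these components. Expanding it gives a sum over families of disjoint connected sets. Disjoint sets of entities are connected independently of one another, so
$$\mathbb E\,e^{bF}\le\exp\Big(2b\sum_s8^sc_s\Big)\le e^{17bN}.$$
Hence $\mathbb P(F>30N)\le\exp(-13N^{1/4}/8)\le1/N$. ∎

From now on we work on the event of Lemma 4.

*Part (a).* For admissible weights and $k\neq l$, we have $\sum_{u\in V_k,v\in V_l}\min\{w_{uv},W\}\le X_{kl}$. Each entity contains at most one pair. By (i) and (ii),
$$d\le W(5+8\log N),\qquad a\le\sum_e\min\{w_e,W\}\le2NW.\tag{13}$$
Thus $\Lambda=O(\kappa^4\log^4N)$ and $R=O(\kappa N)$, and Theorem 1(a) applies.

*Part (b).* We first bound the range of the weights. Put $w_*=\varepsilon/(2n^2)$ and $w^*=64\kappa^2n^5/\varepsilon$, which exceeds both $W$ and $\kappa N^2$. Replace weights below $w_*$ by zero and weights above $w^*$ by $w^*$. The new weights are admissible. Call the new law $\tilde\Pi$.

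By (iii), every capped pair lies within an entity, and the other pairs at either of its records have total weight at most $\kappa N^2\le\kappa n^2$. Consider the event that $M$ contains all capped pairs and no discarded pair. By (6), under either $\Pi$ or $\tilde\Pi$, this event fails with probability at most
$$\frac{n^2}2\,w_*+\frac n2\cdot\frac{(1+\kappa n^2)^2}{w^*}\le\frac\varepsilon2 .$$
The two laws agree conditionally on the event, so $\|\Pi-\tilde\Pi\|_{TV}\le\varepsilon/2$.

For the new weights, (13) still holds and $B=O(\log(\kappa N/\varepsilon))$. By Theorem 1(b), a number of steps of order (4) from $S=\emptyset$ gives accuracy $\varepsilon/2$.

It remains to implement each step in constant time. The function $H$ factorizes over the connected components of the heavy pairs. For a component with $r$ records, the recursion preceding (5) tabulates $H$ on all subsets in $O(r2^r)$ operations. Each such component lies within the records of a component $U$ of $G$, and $2|U|\,4^{|U|}\le8^{|U|}$. By (iv), all tables together cost $O(N)$, and every $r$ is $O(\log N)$.

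We store the uncovered records of each component as a bit mask. An acceptance probability then needs at most four table entries. Births are proposed from an alias table, which is built in $O(m)$ operations and sampled in constant time. For deaths, we select each record with probability $1/(2R)$ and remove its light pair, if it has one. The completion step follows the same recursion and costs $O(r^2)$ per component, hence $O(N)$ in total.

*Part (c).* Expanding (3) writes $w_{uv}$ as a sum of $2^\ell$ nonnegative terms, one for each set $J$ of fields. The term for $J$ vanishes unless the two records agree on $J$, and then depends only on their common value.

A *bucket* consists of all cross-file pairs that share a given value on a given $J$. Its *level* is the corresponding term. Thus $w_e$ is the sum of the levels of the at most $2^\ell$ buckets containing $e$. Sorting represents every bucket by two lists of records, at total cost $O(\ell2^\ell n\log n)$.

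Every heavy pair lies in a bucket of level above $2^{-\ell}W$. A pair $e$ lies in at most $2^\ell\min\{w_e,W\}/W$ such buckets. By (13), enumerating these buckets visits at most $2^{\ell+1}N$ pairs, counted with multiplicity. This finds all heavy pairs.

Let $a'$ be the sum, over buckets of level at most $W$, of the level times the number of pairs. Then
$$a\le a'\le\sum_e\min\{w_e,2^\ell W\}\le2^{\ell+1}NW .$$
Take $R=2a'+n$. To propose a birth, select such a bucket with probability equal to its contribution to $a'$ divided by $R$. Pick a uniform pair $e$ in it, evaluate $w_e$, and reject unless $w_*\le w_e\le W$.

All buckets containing a light pair have level at most $W$. Each light pair is therefore proposed with probability exactly $w_e/R$. The rest of the argument is as in (b). ∎

### A.4 Proof of Proposition 1

Let $I=[s_0,s_1]$, and let $Z_s$ be the normalizing constant of $\Pi_s$. Put $F(s)=\log(Z_s/Z_{s_0})$, so that the posterior density of $s$ is proportional to $\psi e^F$. We have $F'(s)=\mathbb E_s|M|$ and $F''(s)=\mathrm{Var}_s|M|$. There are at most $n/2$ components in (10), and each changes $|M|$ by at most one. Hence $0\le F''\le n/4$.

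Put $h=|I|/J$ and draw independent $M_j\sim\Pi_{s_0+jh}$ for $0\le j<J$. Let $\hat F$ be the piecewise linear function with $\hat F(s_0)=0$ and slope $|M_j|$ on $[s_0+jh,s_0+(j+1)h]$.

The bias of $\hat F$ is at most $|I|hn/4\le\varepsilon^2/4$. Doob's inequality gives $\mathbb E\sup_I|\hat F-\mathbb E\hat F|^2\le Jh^2n\le\varepsilon^2$. Thus $\mathbb E\sup_I|\hat F-F|\le5\varepsilon/4$.

Draw $s$ from the density on $I$ proportional to $\psi e^{\hat F}$, and then draw $M\sim\Pi_s$. This density is within distance $2\sup_I|\hat F-F|$ of the posterior conditioned on $I$. The conditioning on $I$ adds at most $\varepsilon$, and so does the use of approximate draws. The total error is less than $5\varepsilon$. ∎

### A.5 Proof of Proposition 2

Let $r=\lceil\lambda^2/\log\lambda\rceil$. Cross-file pairs have weight $16/\lambda$ in the common category, weight $\omega=16r/\lambda$ in a rare category, and weight zero across categories. Under $\Pi$, different categories are independent.

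By Poisson thinning, each rare category independently contains exactly two entities, both duplicated, with probability $e^{-\lambda/(2r)}\lambda^2/(32r^2)$. The expected number of such categories diverges. With probability tending to one there is therefore one of them, with records $x_1,x_2,y_1,y_2$. Also with probability tending to one, the common category has $n_1,n_2\ge\lambda/4$ records in the two files. Fix such data.

Let $k(M)$ be the number of matched pairs in the common category. For $j+1\le\lambda/8$,
$$\frac{\Pi(k=j+1)}{\Pi(k=j)}=\frac{16}{\lambda}\cdot\frac{(n_1-j)(n_2-j)}{j+1}\ge2 .$$
Hence $\Pi(k\le\lambda/16)\le4\cdot2^{-\lambda/16}$.

When $k>\lambda/16$, at least $k(n_2-1)$ couples generate moves with target ratio one. Under (2), all couples with ratio one are equally likely. Each of them is therefore selected with probability $O(\lambda^{-2})$, whatever $g$ is.

Let $E$ be the event that $M$ contains $x_1y_1$ or $x_2y_2$. Then
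$$\Pi(E)=\frac{\omega^2+2\omega}{2\omega^2+4\omega+1}\to\frac12 .$$
An accepted move can leave $E$ in only two ways.

The first is a switch with ratio one, generated by $(x_1,y_2)$ or $(x_2,y_1)$. By the bounds above, these moves carry stationary flow $O(\lambda^{-2})$.

The second is a deletion that leaves all four records unmatched. By stationarity, its flow is at most the probability of that configuration, which is less than $\omega^{-2}\le\log^2\lambda/\lambda^2$.

Testing the spectral gap on the indicator of $E$ bounds it by the total flow divided by $\Pi(E)(1-\Pi(E))$. This gives the claim. ∎
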